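# The price of near-optimality in corridor fitting: tight oracle bounds for convex corridors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many evaluations are needed to approximate a convex function on $[0,1]$, within a pointwise tolerance $\delta$, by a piecewise linear (PWL) function with at most $r$ segments more than the minimum. Write $\delta=1/(16n^2)$, so that $x^2/2$ needs $n$ segments, and let $1\le r\le cn$ for a small constant $c$. For convex corridors with bounded slopes and width at least $2\delta$, the worst-case number of oracle calls is $\Theta(n^2/r)$. The lower bound holds for randomized algorithms that receive derivatives of all orders, and for functions whose second derivative lies in $[1/2,3/2]$. Hence the logarithmic cost per segment that the LinA method achieves at a fixed numerical precision must become linear in $n$ to guarantee a bounded number of additional segments. Under the same curvature bounds, we also find the exact order for functions of bounded Hölder smoothness $s>2$. For $r=1$, it is $n\log n$ when $2<s<3$ and $n^{3/s}$ when $s\ge3$. The main ingredient is an explicit family of corridors in which nearly optimal solutions have many breakpoints prescribed to exponential accuracy. This family also shows that $b$-bit breakpoints can cost a fraction $\Omega(1/b)$ of additional segments.

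**Keywords** Piecewise linear functions · Corridor fitting · Guaranteed tolerance · Oracle complexity · Lower bounds · Numerical precision

**Mathematics Subject Classification** 41A15 · 65Y20 · 68Q17 · 90C60

## 1 Introduction

When a nonlinear term of an optimization model is replaced by a PWL function, the tolerance determines the guarantee on the solution and the number of segments determines the size of the new model. The corridor fitting problem of Codsi, Ngueveu and Gendron [2] fixes the first quantity and minimizes the second. Their method, LinA, repeatedly takes the longest admissible segment. They prove that this greedy rule is optimal, and that in a convex corridor each step can be performed to precision $\varepsilon$ with $O(\log(1/\varepsilon))$ oracle calls. They also give a faster variant that accepts a bounded number of additional segments.

The optimality proof concerns exact steps, whereas the cost estimate concerns approximate ones. Each step starts where the previous one ended, so errors propagate. This paper determines what it costs, for LinA or any other method, to guarantee at most $r$ additional segments. Our setting has three features:

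- The output must respect the tolerance exactly, on the whole domain.
- Its size is compared with the optimum of the same instance at the same tolerance.
- We count oracle calls in the worst case over a class of convex corridors. Computation on real numbers is exact and free.

The closest earlier results are the following.

Burkard, Hamacher and Rote [1] and Rote [12] showed that sandwich algorithms reach tolerance $\delta$ with $O(\delta^{-1/2})$ calls, which is the optimal order when the number of segments is unconstrained.

Daskalakis, Diakonikolas and Yannakakis [4] compared the number of calls to a weighted-sum oracle with the size of the best approximation of a convex curve. They proved a doubly logarithmic lower bound on this ratio for all algorithms, without constraining the size of the output. Diakonikolas and Yannakakis [5] computed smallest approximations of convex Pareto curves with a number of calls that depends on the bit complexity of the objectives.

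Rebennack and Kallrath [11] and Warwicker and Rebennack [13] developed exact methods for continuous PWL approximations. Duguet, Ngueveu and Lamothe [6] recently reviewed the field and gave lower bounds on the number of pieces for multivariate corridors. We know of no published lower bound on the number of calls that accounts for near-minimality of the output.

Kahan and Snoeyink [8] studied minimum-link paths in polygons under limited precision. Kostitsyna, Löffler, Polishchuk and Staals [9] proved that the bends of an exactly optimal path can be confined to exponentially small regions. Our example has a similar effect inside a tube around a near-parabola. There the effect survives additional segments and concerns a constant fraction of all segments.

Gorodetski and Kleptsyn [7], extending a theorem of Craig and Simon [3], proved that rotation numbers of circle cocycles depend log-Hölder continuously on a parameter. Our stability estimates use their idea that a perturbation of size $\varepsilon$ needs about $\log(1/\varepsilon)$ iterations to become a full turn. We also use two classical devices of oracle complexity [10], disjoint bumps and nested intervals. The way we count revealed signs appears, for instance, in [14, Appendix A.3].

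Our contributions are (I) an explicit corridor whose nearly optimal fits are rigid, (II) an $\Omega(n^2/r)$ lower bound for all randomized algorithms, (III) a matching upper bound for convex corridors with bounded slopes, attained by a safely rounded version of LinA, (IV) matching bounds for every Hölder smoothness when the curvature is bounded above and below, and (V) bounds on the number of segments lost to finite precision.

## 2 Definitions

**Definition 1** (*Corridor and fit*, after [2]) Two continuous functions $l<h$ on a compact interval define a corridor $\mathcal C$, which is convex if both functions are. A *fit* of $\mathcal C$ is a PWL function $g$, not necessarily continuous, with $l\le g\le h$ on the whole interval. The least number of segments of a fit is $n^*(\mathcal C)$. The *excess* of a fit is its number of segments minus $n^*(\mathcal C)$.

By continuity, each segment of a fit lies within the corridor on its closed interval. We use the following fact from [2, Lemma 1]: in a convex corridor, some segment over $[x,y]$ lies within the corridor if and only if the chord of $l$ over $[x,y]$ does.

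Throughout, $n$ is a positive integer and $\delta=1/(16n^2)$.

**Definition 2** (*General class*) The class $\mathcal G$ consists of the convex corridors on $[0,1]$ with $l,h\in C^1$, $h-l\ge2\delta$, $l'(1)-l'(0)\le2$ and $h'(1)-h'(0)\le2$.

**Definition 3** (*Smooth classes*) The class $\mathcal F_2$ consists of the corridors between $F-\delta$ and $F+\delta$, where $F\in C^2[0,1]$ and $1/2\le F''\le3/2$. For $s>2$, write $s=k+\beta$ with $k$ an integer and $0<\beta\le1$. The class $\mathcal F_s$ additionally requires that $F\in C^k$, that $|F^{(i)}|\le1$ for $3\le i\le k$, and that $|F^{(k)}(x)-F^{(k)}(y)|\le|x-y|^\beta$.

Thus $\mathcal F_s\subseteq\mathcal F_2\subseteq\mathcal G$.

**Definition 4** (*Narrowed corridor*) For $0<\varepsilon<1$, $\mathcal C_\varepsilon$ is the corridor between $l+\varepsilon\delta$ and $h-\varepsilon\delta$. In $\mathcal F_s$, this replaces the tolerance by $(1-\varepsilon)\delta$.

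**Definition 5** (*Oracle complexity*) A call at $x$ returns $l(x)$, $h(x)$ and all their derivatives that exist at $x$. For a class $\mathcal F$, consider the randomized algorithms that, on each corridor of $\mathcal F$, return a fit of excess at most $r$ with probability at least $2/3$. The least worst-case number of calls of such an algorithm is $Q(\mathcal F,r)$.

Implied constants depend at most on $s$. We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and has its support in $(-1,1)$.

## 3 Fitting a convex corridor with a bounded excess

### 3.1 Overview of the results

**Theorem 1** *For each $s\ge2$ there is $c>0$ such that the following holds for all integers $1\le r\le cn$.*

1. *Both $Q(\mathcal G,r)$ and $Q(\mathcal F_2,r)$ are $\Theta(n^2/r)$.*
2. *If $s>2$ and $r\le n^{3-s}$, then*
$$Q(\mathcal F_s,r)=\Theta\Big(n\log\Big(2+\frac{n^{3-s}}{r\log n}\Big)\Big).$$
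3. *If $s>2$ and $r\ge n^{3-s}$, then $Q(\mathcal F_s,r)=\Theta\big((n^3/r)^{1/s}\big)$.*

*The upper bounds are attained by deterministic algorithms. These use derivatives up to order one, two and zero, respectively. The lower bounds use only $C^\infty$ functions.*

**Table 1** Calls needed to come within one segment of the optimum

| Class | In terms of $n$ | In terms of $\delta$ |
|---|---|---|
| $\mathcal G$ and $\mathcal F_2$ | $\Theta(n^2)$ | $\Theta(\delta^{-1})$ |
| $\mathcal F_s$, $2<s<3$ | $\Theta(n\log n)$ | $\Theta(\delta^{-1/2}\log(1/\delta))$ |
| $\mathcal F_s$, $s\ge3$ | $\Theta(n^{3/s})$ | $\Theta(\delta^{-3/(2s)})$ |

The second theorem involves no oracle, so it also applies to algorithms that are given a formula.

**Theorem 2** *There are absolute constants $A,c>0$ such that the following holds for $0<\varepsilon\le1/4$ and integers $b\ge1$.*

1. *Every $\mathcal C\in\mathcal G$ satisfies*
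$$n^*(\mathcal C_\varepsilon)\le n^*(\mathcal C)+1+3\Big\lfloor\frac{An}{\log(1/\varepsilon)}\Big\rfloor. \tag{1}$$
*If $b\ge8+4\log_2n$, then $\mathcal C$ has a fit of excess at most $1+O(n/b)$ whose breakpoints are multiples of $2^{-b}$.*
2. *Some $\mathcal C\in\mathcal F_2$ has $n^*(\mathcal C)=n$ and $n^*(\mathcal C_\varepsilon)\ge n+cn/\log(1/\varepsilon)$. If $n\ge3$ is odd, there is $\mathcal C\in\mathcal F_2$ with $n^*(\mathcal C)=n$ in which every fit whose breakpoints are multiples of $2^{-b}$ has excess at least $cn/b$. In both examples, $F$ is a quadratic plus a trigonometric polynomial.*

The lower bounds are proved in Sect. 4 and the upper bounds in Sect. 5.

### 3.2 The maximal segment map

From now on, we multiply abscissas by $n$ and ordinates by $n^2$. A corridor of $\mathcal F_s$ then lies over $[0,n]$ between $l=f$ and $h=f+1/8$, where $f(x)=n^2(F(x/n)-\delta)$. Note that $f''(x)=F''(x/n)$. Unless $f$ is already defined on $\mathbb R$, we extend it by keeping $f''$ constant beyond each endpoint.

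For $x<y$, let $\Delta(x,y)$ be the largest difference on $[x,y]$ between the chord of $f$ and $f$. It is attained at the unique point $q$ where $f'$ equals the slope of the chord.

**Lemma 1** *Let $f\in C^2(\mathbb R)$ with $1/2\le f''\le3/2$.*

1. *If $a\le f''\le a'$ on $[x,y]$, then $a(y-x)^2/8\le\Delta(x,y)\le a'(y-x)^2/8$. Moreover, $\partial_y\Delta\ge(y-x)/9$.*
2. *There is a unique $T(x)>x$ with $\Delta(x,T(x))=1/8$. For $y=T(x)$, each of $q-x$ and $y-q$ equals $1/(2\sqrt{f''(u)})$ for some $u\in[x,y]$. In particular, $0.8<T(x)-x<1.5$.*
3. *The map $T$ is $C^1$ and strictly increasing, and*
$$T'(x)=\frac{\text{mean of }f''\text{ on }[x,q]}{\text{mean of }f''\text{ on }[q,T(x)]}. \tag{2}$$

*Proof* The first two inequalities are the usual error bounds for linear interpolation. Taylor's formula at $q$ gives
$$\Delta(x,y)=\int_x^q(u-x)f''(u)\,du=\int_q^y(y-u)f''(u)\,du. \tag{3}$$
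Hence $(q-x)/(y-q)\in[1/\sqrt3,\sqrt3]$, and so $(q-x)(y-q)\ge2(y-x)^2/9$. Since $q$ is a stationary point, differentiation gives
$$\partial_x\Delta=-\frac{(y-q)(f'(q)-f'(x))}{y-x},\qquad \partial_y\Delta=\frac{(q-x)(f'(y)-f'(q))}{y-x}.$$
This proves part 1, and with it the existence and uniqueness of $T(x)$. The rest of part 2 is the mean value theorem applied to (3). Part 3 follows from the implicit function theorem. □

A segment over $[x,y]$ exists within the corridor exactly when $y\le T(x)$. The greedy algorithm of [2] follows the orbit of $0$ under $T$.

## 4 Lower bounds

### 4.1 A corridor whose nearly optimal fits are rigid

We construct a corridor in which the greedy orbit is $0,1,2,\dots$ and two phases alternate. The first phase amplifies any delay behind the integers, and the second erodes any lead over them.

For $\theta>0$ and an integer $L\ge1$, let $\sigma(x)=-\sin(\pi x/(6L))$ and
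$$f_0(x)=\frac{x^2}2+\theta v(x),\qquad v(x)=\frac{x^2}2+\frac{\sin^2\pi x}8+\sigma(x)\sin(2\pi x)\cos^2(\pi x). \tag{4}$$
The functions $v''$ and $v'''$ are bounded by absolute constants, so $1/2\le f_0''\le3/2$ for small $\theta$.

For an integer $j$, let $p_j$ be the chord of $f_0$ over $[j,j+1]$. Then
$$p_j(x)-f_0(x)=\frac{1+\theta}2(x-j)(j+1-x)-\frac\theta8\sin^2\pi x-\theta\sigma(x)\sin(2\pi x)\cos^2(\pi x).$$
At $x=j+1/2$, this concave function has value $1/8$ and derivative $0$. Therefore $T(j)=j+1$.

We will need to perturb $f_0$. For a constant $\kappa$, call $f=f_0+z$ *admissible* if $z\in C^2(\mathbb R)$ vanishes at the integers, $|z''|\le\kappa\theta$, and the map $T$ of $f$ satisfies $T(j)=j+1$ for every integer $j$. The corridor of an admissible function has $n^*=n$.

**Lemma 2** *There are absolute constants $\theta_0,\kappa\in(0,1)$ and $L_0$ with the following property. Let $\theta\le\theta_0$, $L\ge L_0$, and let $f$ be admissible. For every integer $j$ and every $t\in[0,1/2]$,*
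$$T(j+\tfrac12)\le j+\tfrac32, \tag{5}$$
$$T(j+t)\le j+1+(1-\theta)t\quad\text{if }\sigma(j)\ge\tfrac12, \tag{6}$$
$$T(j-t)\le j+1-(1+\theta)t\quad\text{if }\sigma(j)\le-\tfrac12. \tag{7}$$

*Proof* We have $f''=1+O(\theta)$. We take $\theta_0$ small enough that $|z''|\le\kappa\theta$ implies $1/2\le f''\le3/2$. By Lemma 1, $q=x+1/2+O(\theta)$ and $T(x)=x+1+O(\theta)$. The numerator and denominator of (2) are therefore
$$1+2\theta\big(v'(x+\tfrac12)-v'(x)\big)\quad\text{and}\quad1+2\theta\big(v'(x+1)-v'(x+\tfrac12)\big),$$
each up to $O(\theta^2+\kappa\theta)$. It follows that
$$T'(x)=1-2\theta\big(v'(x)-2v'(x+\tfrac12)+v'(x+1)\big)+O(\theta^2+\kappa\theta).$$

Let $x=j+t$ with $|t|\le1/2$. Replacing $\sigma$ by the constant $\sigma(j)$ changes $v'$ by $O(1/L)$ at the three points above. After this replacement, the three terms of $v$ contribute
$$-\tfrac12,\qquad\tfrac12\cos2\pi t,\qquad-4\sigma(j)\sin2\pi t$$
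to $-2\big(v(x)-2v(x+\frac12)+v(x+1)\big)$. Their sum is
$$V_j(t)=-\sin^2\pi t-4\sigma(j)\sin2\pi t.$$
Thus $T'(j+t)=1+\theta V_j'(t)+\theta\,O(\theta+\kappa+1/L)$. Choose the constants so that the last term is at most $\theta$ in absolute value. Integrating from $T(j)=j+1$ gives
$$T(j+t)\le j+1+t+\theta V_j(t)+\theta|t|\qquad(|t|\le\tfrac12).$$

Since $V_j(1/2)=-1$, we obtain (5). Now let $t\in[0,1/2]$. The quantity $V_j(t)$ in the case of (6), and $V_j(-t)$ in the case of (7), is at most
$$-\sin\pi t\,(\sin\pi t+4\cos\pi t)\le-\sin\pi t\le-2t.$$
This proves (6) and (7). □

Put $\zeta=e^{-\theta L}$. An index $j\in\{0,\dots,n-1\}$ is *pinned* in a fit if one of its segments has its left endpoint within $\zeta$ of $j$ and its right endpoint within $\zeta$ of $j+1$.

**Proposition 1** *Under the assumptions of Lemma 2, let $r\ge0$ be an integer with $24rL\le n$. Every fit $g$ of excess at most $r$ has at least $n/24$ pinned indices. If $\zeta<1/4$, each pinned index $j$ satisfies*
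$$g\ge p_j-3\zeta\quad\text{on }[j+\tfrac14,j+\tfrac34]. \tag{8}$$

*Proof* Consecutive breakpoints $y<y'$ satisfy $y'\le T(y)$. If $r=0$, strict monotonicity of $T$ forces the breakpoints to be $0,1,\dots,n$, so every index is pinned.

Let $r\ge1$. Each cell $(j,j+1]$ contains a breakpoint, because the successor of the last breakpoint in $[0,j]$ is at most $T(j)=j+1$. Hence at most $r$ cells contain more than one.

Starting from $0$, group the cells into $B=\lfloor n/(12L)\rfloor$ blocks of $12L$ cells. We have $B\ge2r$ and $B\ge n/(24L)$. So at least $B/2$ blocks have exactly one breakpoint in each cell, and it suffices to find $2L$ pinned indices in each of them.

As $\sigma$ has period $12L$, we may measure abscissas from the start of such a block. Its breakpoints are $j+t_j$, with $0\le j<12L$ and $t_j\in(0,1]$. We have $\sigma\le-1/2$ on $[L,5L]$ and $\sigma\ge1/2$ on $[7L,11L]$. By (5) and monotonicity, $t_j\le1/2$ implies $t_{j+1}\le1/2$.

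*Case $t_{6L}\le1/2$.* Then $t_j\le1/2$ for all $j\ge6L$. By (6), $t_{j+1}\le(1-\theta)t_j$ for $7L\le j<11L$. Hence $t_j\le(1-\theta)^{2L}\le\zeta$ for $9L\le j\le11L$. The indices $9L,\dots,11L-1$ are pinned.

*Case $t_{6L}>1/2$.* Then $t_j>1/2$ for all $j\le6L$. Write these breakpoints as $j-d_j$, where $d_j=1-t_{j-1}\in[0,1/2)$. By (7), $d_{j+1}\ge(1+\theta)d_j$ for $L\le j<5L$. Hence $d_j\le(1+\theta)^{-2L}\le\zeta$ for $L\le j\le3L$. The indices $L,\dots,3L-1$ are pinned.

Finally, $p_j-f$ vanishes at $j$ and $j+1$, and its derivative is at most $3$ in absolute value on $[j-1,j+2]$. At both endpoints of the segment of a pinned index, we therefore have $f\ge p_j-3\zeta$. The segment is at least $f$ at these endpoints, so (8) follows by linearity. □

*Proof of Theorem 2, part 2* Take $f=f_0$, $\theta=\theta_0$ and $r=\lfloor n/(24L)\rfloor$. By Proposition 1, a fit without pinned indices has excess at least $r+1>n/(24L)$.

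For the first claim, let $L$ be the least integer with $L\ge L_0$ and $\zeta\le\varepsilon/49$. Then $L=O(\log(1/\varepsilon))$. A fit of $\mathcal C_\varepsilon$ is a fit of $\mathcal C$ that stays at least $\varepsilon/16>3\zeta$ below $h$. Since $p_j=h$ at $j+1/2$, inequality (8) shows that it has no pinned index.

For the second claim, let $L$ be the least integer with $L\ge L_0$ and $\zeta<2^{-b}$. Then $L=O(b)$. The allowed breakpoints are now the multiples of $n2^{-b}$. As $n$ is odd, each of them is at distance at least $2^{-b}$ from every integer in $\{1,\dots,n-1\}$. So no index is pinned. □

### 4.2 Hiding the tangent points

By (8), a fit of small excess passes extremely close to $h$ in many cells. We now hide the point of closest approach independently in each cell. An algorithm that has not found this point cannot exclude a small dent in $h$ there.

Let $2\le s\le3$ and $\alpha=s-2$. With small positive constants $c_1\le\theta_0$ and $c_2\le1/6$, put
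$$\theta=c_1n^{-\alpha},\qquad\rho_0=\tfrac14,\qquad\rho_{k+1}=c_2\theta\rho_k^{1+\alpha}.$$

**Proposition 2** *Let $c_1,c_2$ be sufficiently small. If integers $r\ge0$, $L\ge L_0$ and $D\ge1$ satisfy $24rL\le n$ and $e^{-\theta L}\le\rho_{D+1}^3$, then $Q(\mathcal F_s,r)\ge nD/600$.*

*Proof* **The instances.** In each cell $j\in\{0,\dots,n-1\}$, draw independent uniform signs $\xi_0,\dots,\xi_{D-1}$. We omit the index $j$ and define
$$q_0=j+\tfrac12,\qquad q_{k+1}=q_k+2\xi_k\rho_{k+1},\qquad I_k=[q_k-\rho_k,q_k+\rho_k].$$
The two candidates for $I_{k+1}$ are disjoint. They lie in the middle half of $I_k$, because $\rho_{k+1}\le\rho_k/6$.

Let $\tau_k$ be the tangent to $f_0$ at $q_k$, and let $\eta=\rho_D\rho_{D+1}$. Set
$$u_k(x)=\chi\Big(\frac{x-q_k}{\rho_k}\Big)\big(\tau_k(x)-\tau_{k+1}(x)\big)\quad(k<D),\qquad u_D(x)=-\eta\,\chi\Big(\frac{x-q_D}{\rho_D}\Big).$$
The function $f$ is obtained from $f_0$ by adding $u_0+\dots+u_{D-1}$ in every cell. *Denting* a cell means also adding its function $u_D$.

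The line $\tau_k-\tau_{k+1}$ has slope at most $3\rho_{k+1}$ in absolute value, and it vanishes between $q_k$ and $q_{k+1}$. So its absolute value on $I_k$ is at most $6\rho_k\rho_{k+1}$. For all $k\le D$, this gives
$$|u_k''|=O(\rho_{k+1}/\rho_k)=O(c_2\theta\rho_k^\alpha),\qquad|u_k'''|=O(c_2\theta\rho_k^{\alpha-1}).$$
For $\alpha>0$, these two bounds show that $u_k''$ is $\alpha$-Hölder with constant $O(c_2\theta)$.

The function $u_k''$ vanishes outside $I_k$ and on the middle half of $I_k$. Hence at most one of these functions is nonzero at any point. With or without dents, the second derivative of the total perturbation is therefore $O(c_2\theta)$, and for $\alpha>0$ so is its Hölder constant. Choose $c_2$ so that the first of these bounds is at most $\kappa\theta$. For $\alpha>0$, the second derivative of every instance has Hölder constant $O(\theta)$, which is at most $n^{-\alpha}$ for small $c_1$. After undoing the scaling, all instances belong to $\mathcal F_s$.

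On $I_D$, the sum telescopes to $f=f_0+\tau_0-\tau_D$. The tangent to $f$ at $q_D$ is thus $\tau_0=p_j-1/8$. Since $f$ is convex and $p_j$ is still its chord, we get $T(j)=j+1$ and $h(q_D)=p_j(q_D)$. So $f$ is admissible.

A dent lowers $h(q_D)$ by $\eta$, and $\eta>3\rho_{D+1}^3\ge3\zeta$. By (8), *a fit for $f$ in which $j$ is pinned is not a fit once cell $j$ is dented.*

**The cost of reaching $I_D$.** Run an algorithm with at most $Q$ calls on $f$. When it calls a point $x$, we reveal, in increasing order of $k$, every sign $\xi_k$ of its cell for which $x\in I_k$.

Whether $x\in I_k$ depends only on $\xi_0,\dots,\xi_{k-1}$. If $x\notin I_k$, these signs also determine $f$ near $x$. The revealed signs therefore determine all answers, and the other signs remain independent and uniform.

After each newly revealed sign, $x$ lies in the next interval with conditional probability at most $1/2$. One call thus reveals at most two new signs in expectation. Let $E$ be the set of cells whose interval $I_D$ receives a call. All $D$ signs of such a cell are revealed, so
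$$\mathbb E|E|\le2Q/D.$$

**Comparing two runs.** Suppose that the algorithm meets Definition 5. Choose 50 cells uniformly with replacement, independently of everything else. Let $f^-$ be $f$ with each chosen cell dented once. Run the algorithm on $f$ and on $f^-$ with the same internal randomness.

Consider the event that the run on $f$ succeeds, some chosen index is pinned in its output, and no chosen cell is in $E$. By Proposition 1, its probability is at least
$$\frac23-\Big(\frac{23}{24}\Big)^{50}-\frac{100Q}{nD}\ \ge\ \frac12-\frac{100Q}{nD}.$$
On this event the two runs coincide, so the run on $f^-$ fails. This has probability at most $1/3$, and therefore $Q\ge nD/600$. □

### 4.3 Case of a large excess or a high smoothness

The remaining bound comes from the heights of the segments. Where the algorithm has not looked, it must leave a margin, and margins make segments shorter.

**Proposition 3** *For $s\ge2$, a sufficiently small $c>0$ and $1\le r\le cn$,*
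$$Q(\mathcal F_s,r)=\Omega\big(\min\{n,(n^3/r)^{1/s}\}\big).$$

*Proof* Let $\gamma=20r/n$ and $N=\lfloor c_3\min\{n,(n^3/r)^{1/s}\}\rfloor$, where $c_3\le1/16$ is a small constant. For small $c$, we have $\gamma\le1/16$ and $N\ge1$. Divide $[0,n]$ into $N$ intervals of length $W=n/N\ge16$, with centers $a_i$. For independent uniform bits $\xi_i\in\{0,1\}$, let
$$f(x)=\frac{x^2}2+\gamma\sum_i\xi_i\,\chi\Big(\frac{2(x-a_i)}W\Big).$$

In the original coordinates, the derivatives of order at least three and the Hölder constant in Definition 3 are $O(\gamma N^s/n^2)=O(c_3^s)$. Also $|f''-1|=O(\gamma/W^2)=O(c_3^2\gamma)$. For small $c_3$, the corridor therefore belongs to $\mathcal F_s$, and $|f''-1|\le\lambda:=\gamma/100$. By Lemma 1, every segment of a fit has length at most $1+\lambda$, and $n^*\le n(1+\lambda)+1$.

Suppose that $N/2$ calls suffice. Let each call also reveal the bit of its interval. Fix the internal randomness and a transcript for which the conditional probability of success is at least $2/3$. This fixes the output $g$, with $m$ segments say. At least $N/2$ bits remain unrevealed and uniform. On each of their intervals, $g$ is within the corridor for both values of the bit, since otherwise it would fail with probability at least $1/2$.

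On the middle half of such an interval, $g$ lies between $x^2/2+\gamma$ and $x^2/2+1/8$. A segment contained there has length at most $\sqrt{1-8\gamma}\le1-4\gamma$. All segments have length at most $2$, so this middle half contains at least $(W/2-4)/2\ge W/8$ segments. In total, at least $n/16$ segments are this short. Adding up the lengths gives
$$n\le m(1+\lambda)-n\gamma/4.$$
Hence $m\ge n(1+\gamma/5)=n+4r$. But success requires $m\le n(1+\lambda)+1+r\le n+2.2r$, a contradiction. □

*Proof of the lower bounds in Theorem 1* Part 3 follows from Proposition 3.

For the other parts, apply Proposition 2 with $L=\lfloor n/(24r)\rfloor$, which is at least $L_0$ for small $c$. Put $\Lambda=\log(1/(c_2\theta))$ and $w_k=\log(1/\rho_k)$. Then $w_0\le\Lambda$ and $w_{k+1}=\Lambda+(1+\alpha)w_k$. The condition on $D$ reads $3w_{D+1}\le\theta L$.

If $s=2$, then $\theta$ and $\Lambda$ are constants and $w_k\le(k+1)\Lambda$. We take $D=\lfloor\theta L/(3\Lambda)\rfloor-2$, which is $\Omega(n/r)$ for small $c$. This proves part 1.

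In part 2, we necessarily have $s\le3$, so $w_k\le3^k\Lambda$. We may take $D=\lfloor\log_3(\theta L/\Lambda)\rfloor-2$ whenever this is positive. Here
$$\theta L/\Lambda=\Theta\big(n^{3-s}/(r\log n)\big).$$
If this ratio exceeds a suitable constant, Proposition 2 gives the claim. Otherwise the claim is $Q=\Omega(n)$, which follows from Proposition 3 because $r\le n^{3-s}$. □

**Remark 1** For $s=2$, the constant $c_1$ can be arbitrarily small. The bound $\Omega(n^2/r)$ thus persists, with other constants, when $F''$ is confined to any fixed neighborhood of $1$.

**Remark 2** For $r=0$, Proposition 2 allows arbitrarily large $L$ and $D$. Hence $Q(\mathcal F_s,0)=\infty$ for $2\le s\le3$.

**Remark 3** A convex corridor has a continuous optimal fit [2, Remark 3]. All our lower bounds therefore also apply to the continuous problem studied in [11, 13].

## 5 Matching upper bounds

### 5.1 Case of a general convex corridor

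In this subsection, we multiply the ordinates by a further factor of $8$. A corridor of $\mathcal G$ then has $h-l\ge1$, and each of $l'$ and $h'$ increases by at most $16n$ over $[0,n]$. The corridor $\mathcal C_\varepsilon$ lies between $l+\varepsilon/2$ and $h-\varepsilon/2$.

The *weight* of an interval is its length times the increase of $l'+h'$ over it. On an interval of weight $w$, each of $l$ and $h$ is within $w$ of its chord and of its tangents at the endpoints. Each half of the interval has weight at most $w/2$.

We first build a *grid*. Call the oracle at the integers, and cut each unit interval of weight $w$ into $1+\lfloor w\rfloor$ equal parts. This gives at most $33n$ intervals of weight at most $1$, whose endpoints we also call. In particular, $n^*(\mathcal C)\le33n$.

*Proof of Theorem 2, part 1* Say that a line *covers* an interval if it lies between $l+\varepsilon$ and $h$ there. Lowered by $\varepsilon/2$, such a line is within $\mathcal C_\varepsilon$. By concavity, the lower inequality only needs to be checked at the endpoints.

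Let $x_0<\dots<x_m$ be the breakpoints of an optimal fit of $\mathcal C$, and set $x_{-1}=x_0$. Define
$$W_j=2+(x_j-x_{j-2})+\big(l'(x_j)-l'(x_{j-2})\big).$$
Then $\sum_jW_j=O(n)$.

We use two families of lines. Let $P_j$ be the chord of $l$ over $[x_{j-1},x_j]$, raised by the least amount that makes $\max_{[x_{j-1},x_j]}(P_j-l)\ge1$. Let $S_j$ be the tangent to $l+1$ at $x_j$. Both are at most $h$ on all of $[0,n]$. Indeed, $S_j$ and a raised chord are at most $l+1$, while an unraised chord is at most $h$ on its interval and at most $l$ outside it.

Scan the indices $1,\dots,m$. Form a maximal, possibly empty, *run* of consecutive indices with $\varepsilon\prod W_j^9\le1/2$. Declare the next index a *separator*, and repeat. The product of $W_j^9$ over a run and its separator exceeds $1/(2\varepsilon)\ge\varepsilon^{-1/2}$. Since $\sum\log W_j=O(n)$, the number $R$ of separators is at most $An/\log(1/\varepsilon)$ for an absolute constant $A$.

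*A separator needs at most three lines.* The line $P_j$ covers the subinterval of $[x_{j-1},x_j]$ where $P_j-l\ge1/2$. The line $P_j+1/2$ covers each of the at most two remaining subintervals.

*A nonempty run $i,\dots,k$ needs at most one additional line.* Put $t_{i-1}=\varepsilon$ and $z_{i-1}=x_{i-1}$. For $i\le j\le k$, define
$$t_j=W_j^7t_{j-1},\qquad z_j=x_j-t_j(x_j-x_{j-1}),\qquad\gamma_j=2W_j^2t_{j-1}.$$
The definition of a run gives $\gamma_j\le t_j\le W_j^2t_j\le1/2$. We claim that $\tilde P_j=(1-\gamma_j)P_j+\gamma_jS_{j-1}$ covers $[z_{j-1},z_j]$. Clearly $\tilde P_j\le h$.

The function $\tilde P_j-l$ is at least $\gamma_j$ at $x_{j-1}$, and it is $W_j$-Lipschitz on $[x_{j-2},x_j]$. Since $0\le x_{j-1}-z_{j-1}\le W_jt_{j-1}$,
$$(\tilde P_j-l)(z_{j-1})\ge\gamma_j-W_j^2t_{j-1}\ge\varepsilon.$$
On $[x_{j-1},x_j]$, the function $P_j-l$ is concave and nonnegative, and it reaches a value of at least $1$. So it is at least $t_j$ at $z_j$. Also $S_{j-1}-l\ge-W_j^2$ on this interval. Hence
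$$(\tilde P_j-l)(z_j)\ge t_j/2-\gamma_jW_j^2=(W_j^3/2-2)W_j^4t_{j-1}\ge\varepsilon.$$
This proves the claim. The remaining interval $[z_k,x_k]$ is covered by $S_k$, because $S_k-l\ge1-W_k^2t_k\ge1/2$ there.

There are at most $R+1$ runs, so we use at most $m+3R+1$ lines. This proves (1).

For the statement on breakpoints, take $\varepsilon=16n^22^{-b}\le2^{-b/2}$ and an optimal fit of $\mathcal C_\varepsilon$. Replace each segment by the chord of $l$ raised by $\varepsilon$. This line is at most $h$ on $[0,n]$. It remains at least $l$ up to distance $\varepsilon/(16n)=n2^{-b}$ from its interval. Every breakpoint can therefore be rounded down to a multiple of $n2^{-b}$, and (1) bounds the excess. □

Algorithm 1 performs the two binary searches of [2, Algorithm 2], rounded so that the output never leaves the corridor. To *bracket* a function $\Phi$ means to find an interval $[a,a']$ of weight at most $\varepsilon/4$ with $\Phi(a)\ge0>\Phi(a')$. We first locate a sign change among the grid points and then bisect. This takes $O(\log(1/\varepsilon))$ calls.

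---

**Algorithm 1** Safely rounded greedy fit

**Require:** Corridor $\mathcal C\in\mathcal G$, precision $0<\varepsilon\le1/4$
**Ensure:** A fit of $\mathcal C$ with at most $n^*(\mathcal C_\varepsilon)$ segments

1. Build the grid and set $x\leftarrow0$.
2. Let $\Gamma(u)=h(u)+h'(u)(x-u)-l(x)$.
3. If $\Gamma(n)\ge0$, output the tangent to $h$ at $n$ on $[x,n]$ and stop.
4. Bracket $\Gamma$ by $[q_1,q_2]\subseteq[x,n]$.
5. Let $p$ be the convex combination of the tangents to $h$ at $q_1$ and $q_2$ that satisfies $p(x)=l(x)$.
6. If $p(n)\ge l(n)$, output $p$ on $[x,n]$ and stop.
7. Bracket $p-l$ by $[y_1,y_2]\subseteq[q_2,n]$.
8. Let $y$ be the point where $p$ meets the chord of $l$ over $[y_1,y_2]$.
9. Output $p$ on $[x,y]$, set $x\leftarrow y$ and go to step 2.

---

*Proof of the upper bound in Theorem 1, part 1* Each output line is at most $h$ everywhere and at least $l$ at its endpoints. So it is within $\mathcal C$.

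A segment produced in step 9 satisfies $x<q_2<y$ and
$$p(x)=l(x),\qquad p(q_2)\ge h(q_2)-\varepsilon/4,\qquad p(y)\le l(y)+\varepsilon/4.$$
A line within $\mathcal C_\varepsilon$ over $[x,y]$ would be strictly above $p$ at $x$ and $y$, and strictly below $p$ at $q_2$. This is impossible. So $(x,y)$ contains a breakpoint of every fit of $\mathcal C_\varepsilon$, and the algorithm outputs at most $n^*(\mathcal C_\varepsilon)$ segments.

Take $\varepsilon=\min\{1/4,e^{-4An/r}\}$. By (1), the excess is at most $1+3\lfloor r/4\rfloor\le r$. There are $O(n)$ segments, and each costs $O(n/r)$ calls. □

### 5.2 Speed-ups for smooth corridors

We return to the scaling of Sect. 3.2. Let $s>2$ and $\alpha=\min\{s-2,1\}$. Then $|f''(x)-f''(y)|\le n^{-\alpha}|x-y|^\alpha$, so (2) gives $T'\le1+3n^{-\alpha}$. Errors now grow slowly.

**Lemma 3** *Let $1\le r\le n$ and*
$$\omega=\frac r{8n}\exp(-9n^{1-\alpha}/r).$$
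*If $y_0=0$ and $y_{i+1}\ge T(y_i)-\omega$ for all $i$, then $y_{n^*+r}\ge n$.*

*Proof* Let $M=\lceil2n/r\rceil\le3n/r$ and $\mu=1+3n^{-\alpha}$. Then $(M+1)\mu^M\omega\le1/2$. By induction on $k$,
$$y_{i+k}\ge T^k(y_i)-k\mu^k\omega.$$
One further step advances by at least $0.8-\omega$. Hence $y_{i+k+1}\ge T^k(y_i)$ for $k\le M$.

We have $T^{n^*}(0)\ge n$ and $n^*\le2n$. Split these $n^*$ iterations into at most $r$ groups of at most $M$ iterations. Each group costs at most one additional step. □

*Proof of the upper bound in Theorem 1, part 2* Given $x=y_i$, we compute $y_{i+1}\in[T(x)-\omega,T(x)]$. The interpolant of $f$ at these points, with the last one replaced by $n$, is a fit. Its excess is at most $r$ by Lemma 3.

We use the following observation. Suppose that $\Phi$ has a zero in an interval on which $|\Phi'|\ge c_0$, and that we know $\tilde\Phi$ with $|\tilde\Phi-\Phi|\le\nu$ there. The set $\{|\tilde\Phi|\le\nu\}$ then contains the zero and has diameter at most $4\nu/c_0$.

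By Lemma 1, the tangent point $q$ and the point $T(x)$ are the respective zeros of
$$\Gamma(u)=f(u)+\tfrac18+f'(u)(x-u)-f(x)\quad\text{on }[x+0.4,x+0.8],$$
$$\Psi(u)=f(u)-f(x)-f'(q)(u-x)\quad\text{on }[x+0.8,x+1.5].$$
On these intervals, $|\Gamma'|\ge0.2$ and $\Psi'\ge0.04$.

On an interval of length $d\le1$, one call gives a quadratic Taylor polynomial that determines $f$ and $f'$ within $n^{-\alpha}d^{1+\alpha}$. For an absolute constant $C$, one call therefore reduces an enclosure of $q$ from length $d$ to at most $Cn^{-\alpha}d^{1+\alpha}$. Once $q$ is known within $\omega'=\omega/(2C)$, one more call gives $f'(q)$ within $2\omega'$. Each further call then reduces an enclosure of $T(x)$ from length $d$ to at most
$$C(n^{-\alpha}d^{1+\alpha}+\omega')\le\max\{2Cn^{-\alpha}d^{1+\alpha},\omega\}.$$

As $n\ge1/c$, we may assume that $2Cn^{-\alpha}\le n^{-\alpha/2}$. After $k$ calls, each search has either reached its target or has an enclosure of length at most $n^{-(\alpha/2)(1+\alpha)^{k-1}}$. The number of calls per segment is thus
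$$O\Big(\log\Big(2+\frac{\log(1/\omega)}{\log n}\Big)\Big)=O\Big(\log\Big(2+\frac{n^{3-s}}{r\log n}\Big)\Big).$$
We take $y_{i+1}$ to be the left end of the last enclosure. There are $O(n)$ segments. □

*Proof of the upper bound in Theorem 1, part 3* Here $n^{1-\alpha}\le r$, so $\omega=\Theta(r/n)$. Put $\gamma=\omega/72$.

Lagrange interpolation of degree $\lceil s\rceil-1$ on each of $N$ equal subintervals, at equidistant nodes that include the endpoints, uses $O(N)$ values. It gives a continuous function $\tilde f$ with $|\tilde f-f|=O(n^2N^{-s})$. This error is at most $\gamma$ for some $N=O((n^3/r)^{1/s})$.

Without further calls, return an optimal fit of the known corridor between $\tilde f+\gamma$ and $\tilde f+1/8-\gamma$. This corridor lies inside $\mathcal C$, and it contains the corridor between $f+2\gamma$ and $f+1/8-2\gamma$. By Lemma 1,
$$\Delta(x,T(x)-\omega)\le\frac18-\frac\omega{18}=\frac18-4\gamma.$$
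So the points $y_{i+1}=T(y_i)-\omega$, truncated at $n$, are the breakpoints of a fit of the innermost corridor. By Lemma 3, that fit has at most $n^*+r$ segments, and so does ours. □

## 6 Conclusion and future work

On convex corridors with bounded slopes, the two binary searches of LinA are optimal up to a constant factor, provided they are rounded safely and run for $\Theta(n/r)$ bisections per segment. No algorithm can guarantee an excess $r\le cn$ with $o(n^2/r)$ calls. A bound on the smoothness beyond order two, together with bounds on the curvature, allows large savings. Beyond order three, an excess of one needs asymptotically fewer calls than there are segments.

Our hard functions depend on $n$ and $r$, so the lower bounds are compatible with the very short running times reported in [2] on fixed benchmark functions. Two questions remain open. The first is whether the quadratic lower bound holds for corridors induced by a relative error. The second is how Table 1 changes when a smooth function has inflection points, where the estimate of $T'$ in Sect. 5.2 no longer applies.
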